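# On the integrality gap of the extended formulation for convex recoloring on a tree

Claude

*Autonomous unpublished manuscript*

**Abstract** Chopra et al. (Math Program 165:529–548, 2017) gave a compact formulation of convex recoloring on a tree whose LP-relaxation had an integer optimum on every instance they solved. We study its worst case. For the retained weight, the objective in which the formulation is stated, the integrality gap is exactly 2, already on paths with unit weights. For every fixed ε > 0, a gap of 2 − ε remains on paths with k colors after adding all valid inequalities that involve at most ck colors, or after c√k rounds of the Sherali–Adams hierarchy, where c > 0 depends only on ε. For the recoloring distance the gap is at least 4/3. It is exactly 4/3 on weighted trees in which each color appears at most twice, and the proof gives a 4/3-approximation algorithm for this NP-hard case.

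**Mathematics Subject Classification** 90C10 · 90C27 · 90C57 · 68W25

## 1 Introduction

Moran and Snir [13] proposed convex recoloring as a measure of how far a phylogenetic tree is from a perfect phylogeny. Campêlo et al. [4] began its polyhedral study, and Chopra et al. [6] found a compact extended formulation for trees. This paper is about the limits of that formulation, and we keep its notation.

Let $T=(V,E)$ be a tree and $\mathcal C=\{1,\dots,k\}$ a set of colors. A *partial coloring* is a map $C:V\to\mathcal C\cup\{\emptyset\}$, where $\emptyset$ marks an uncolored node. It is *good* if every color class is empty or connected. A recoloring $C'$ *retains* a colored node $v$ if $C'(v)=C(v)$.

**Problem 1.1** (Convex recoloring, CR) Given $T$, $C$ and weights $w:V\to\mathbb Q_{\ge0}$, find a good coloring that retains nodes of maximum total weight.

We write OPT for this maximum, LP for the value of the LP-relaxation of [6], and $W$ for the total weight of the colored nodes. The *recoloring distance* is $W-\mathrm{OPT}$. A class of instances thus has two integrality gaps: the supremum of $\mathrm{LP}/\mathrm{OPT}$ for the retained weight, and the supremum of $(W-\mathrm{OPT})/(W-\mathrm{LP})$ for the distance.

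The problem is NP-hard even on paths in which each color appears at most twice [8]. The distance can be approximated within 2 on paths [12] and within $2+\varepsilon$ on trees [2]. When each color appears at most twice, Lima and Wakabayashi [10] obtained the ratio 3/2 on paths. For the same case with unit weights, Bar-Yehuda, Kutiel and Rawitz [3] obtained 3/2 on general graphs and 5/4 on paths.

On the integer programming side, the relaxation of [6] describes each single color exactly. On trees it therefore gives the same bound as the formulation with one variable per color and connected subgraph [5], which is the strongest of the four formulations compared by Lin, Moura and Leus [11]. Further progress requires inequalities that link several colors, such as those of Moura, Yaman and Leus [14]. Chopra et al. exhibit a fractional extreme point, but conclude from their experiments that the relaxation approximates the integer polytope very well. We know of no earlier determination of either gap.

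Our results are of three kinds.

- For the retained weight, the gap is exactly 2, already on paths with unit weights. For fixed $\varepsilon>0$, a gap of $2-\varepsilon$ survives all valid inequalities on up to $ck$ colors, and it also survives $c\sqrt k$ rounds of the Sherali–Adams hierarchy, with $c=c(\varepsilon)>0$ (Theorems 2.2 and 4.1).
- For the distance, the gap is at least 4/3. This holds on paths with unit weights, and on weighted paths in which each color appears twice (Theorem 3.2).
- On weighted trees in which each color appears at most twice, the gaps are exactly 4/3 for the distance and 5/4 for the retained weight (Theorem 5.1 and Corollary 5.4). The rounding takes polynomial time, so for this class it improves the ratios of [2] and [10].

We do not determine the gap for the distance on unrestricted instances.

The closest earlier gap result is Spieksma's factor 2 for job interval selection [16], and we borrow from that setting the conflict between one long interval and many short ones. There, each job has a prescribed list of intervals. In CR a color may take any interval, so it can shorten a long interval or merge short ones, and an example must make both moves unprofitable. The upper bound 2 is the argument of Bar-Noy et al. [1] applied to subtrees. Spreading a fractional solution thinly is a known way to resist Sherali–Adams rounds; see, for example, Kelk and Stamoulis [9].

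Section 2 recalls the formulation and a packing lemma. Section 3 constructs the examples, and Sect. 4 shows that they defeat stronger relaxations. Section 5 proves the upper bounds for the distance. Section 6 discusses what remains open.

## 2 The extended formulation and packings of subtrees

In this section we collect the known facts that we need.

### 2.1 The formulation by Chopra et al. [6]

The variables $x_{vt}$ and $y_{et}$ indicate that node $v$, respectively both ends of edge $e$, receive color $t$. The LP-relaxation maximizes $w(x)=\sum_{v:\,C(v)\neq\emptyset}w(v)\,x_{v,C(v)}$ over the polytope $Q$ of all $(x,y)\ge0$ with

$$\sum_{t\in\mathcal C}x_{vt}\le1\qquad\text{for }v\in V,\tag{1}$$

$$\sum_{v\in V}x_{vt}-\sum_{e\in E}y_{et}\le1\qquad\text{for }t\in\mathcal C,\tag{2}$$

$$y_{et}\le x_{vt}\qquad\text{for }v\in e\in E,\ t\in\mathcal C.\tag{3}$$

The binary points of $Q$ correspond to the good colorings. We denote their convex hull by $P$, and note that $0\in P$.

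We use two results of [6]. First, for a fixed color, the extreme points of the polytope given by (2), (3) and nonnegativity are the incidence vectors of subtrees, including the empty one [6, Theorem 3.1]. Second, every point of $Q$ satisfies

$$x_{at}+x_{bt}-x_{vt}\le1\tag{4}$$

whenever $v$ is an interior node of the path from $a$ to $b$ [6, Theorem 4.2].

### 2.2 Random packings

We identify a subtree with its node set. Given nonempty subtrees $S_1,\dots,S_N$, not necessarily distinct, with weights $\mu_i\ge0$, the *load* of a node $v$ is $\sum_{i:\,v\in S_i}\mu_i$. Part (a) below is the classical fractional coloring of chordal graphs (see [7]), and part (b) follows [1].

**Lemma 2.1** (a) *If all loads are at most 1, there is a random choice of pairwise disjoint members in which $S_i$ is chosen with probability $\mu_i$. It has at most $N+1$ outcomes, which can be listed in polynomial time.*

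(b) *Suppose that each member has a color, that all loads are at most 1/2, and that each color has total weight at most 1/2. Then the chosen members can also be required to have distinct colors.*

*Proof* Root $T$, and order the members by nondecreasing depth of their top nodes. An earlier member that meets $S_i$ contains the top node of $S_i$. These earlier members therefore have total weight at most $1-\mu_i$.

In this order, assign to $S_i$ a set $\Omega_i\subseteq[0,1)$ of measure $\mu_i$ that avoids the sets of all earlier members meeting $S_i$. Always take the leftmost available points, so that each step creates at most one new breakpoint. Draw $\omega\in[0,1)$ uniformly and choose the members with $\omega\in\Omega_i$. This proves (a).

For (b), let $\Omega_i$ also avoid the sets of the earlier members of the same color. The excluded measure is at most $2(1/2-\mu_i)\le1-\mu_i$. □

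**Theorem 2.2** *For every tree, $\frac12Q\subseteq P$. In particular, $\mathrm{LP}\le2\,\mathrm{OPT}$.*

*Proof* Let $z\in Q$. Write the part of $z$ belonging to each color as a convex combination of subtrees, and halve the coefficients. By (1), Lemma 2.1(b) applies. It gives a random good coloring with mean $z/2$. □

## 3 A family of paths with a large gap

In this section we construct the examples and prove the lower bound for the distance.

For positive integers $L,R,m,M$, the path $\Pi(L,R,m,M)$ has unit weights, $M$ *global* colors and $LR$ *local* colors. It consists of $L$ consecutive blocks, each with $R$ local colors of its own. A block is a local segment followed by a global segment.

- The *local segment* lists the $R$ local colors of the block in a fixed order, and runs through this list $m$ times.
- The *global segment* has $R$ nodes of each global color, in any order.

Thus a local color appears $m$ times and a global color appears $LR$ times.

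**Lemma 3.1** *A good coloring retains at most $R+m-1$ nodes of a local segment. On $\Pi(L,R,m,M)$,*

$$\mathrm{OPT}\le LR+MR+L(m-1).$$

*Proof* A local color that retains $j\ge1$ nodes occupies at least $(j-1)R+1$ nodes of its segment. The segment has $mR$ nodes, so the numbers $j-1$ sum to at most $m-1$ over these colors. There are at most $R$ such colors, which proves the first claim.

Let $c$ be the number of local segments that lie entirely within the class of a single global color. If the class of a global color meets $i$ global segments, it contains at least $i-1$ local segments and retains at most $iR$ nodes. Hence the global colors together retain at most $(c+M)R$ nodes. Nothing is retained in the $c$ local segments, so

$$\mathrm{OPT}\le(c+M)R+(L-c)(R+m-1)\le LR+MR+L(m-1).\qquad\square$$

We use two kinds of points of $P$. The point $\chi^j$ gives color $j$ to the whole path. The point $e^v$ gives the node $v$ its original color and leaves all other nodes uncolored.

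**Theorem 3.2** *Let $R\ge2$.*

(a) *There is a path with unit weights for which $W>\mathrm{OPT}$ and $W-\mathrm{OPT}\ge\frac43\left(1-\frac1R\right)(W-\mathrm{LP})$.*

(b) *There is a weighted path in which each color appears twice, with $W>\mathrm{OPT}$ and*

$$W-\mathrm{OPT}\ge\frac{4R}{3R+1}\,(W-\mathrm{LP}),\qquad \mathrm{LP}\ge\frac{5R+3}{4R+4}\,\mathrm{OPT}.$$

*Proof* (a) Take $\Pi(R,R,2,1)$, so that $W=3R^2$. Let $j$ be the global color. The point $\frac12\chi^j+\frac12\sum_ve^v$, summed over the nodes of the local segments, satisfies (1)–(3) and has value $W/2$. So $W-\mathrm{LP}\le\frac32R^2$, while Lemma 3.1 gives $W-\mathrm{OPT}\ge2R^2-2R$.

(b) Put $j=R+1$, and color a path by

$$j,\ 1,2,\dots,R,\ 1,2,\dots,R,\ j.$$

Give weight $R+1$ to its two ends and weight 1 to its interior nodes, so that $W=4R+2$. A good coloring that retains both ends retains nothing else. Any other good coloring retains at most one end and, by the first claim of Lemma 3.1, at most $R+1$ interior nodes. Hence $\mathrm{OPT}=2R+2$.

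Let $a$ be an end of the path. The point $\frac12\chi^j+\frac12e^a+\frac12\sum_ve^v$, summed over the interior nodes, lies in $Q$ and has value $(5R+3)/2$. Both bounds follow. □

## 4 The gap of strengthened relaxations

In this section we show that Theorem 2.2 is tight, and that it remains so under two general ways of strengthening $Q$.

For $q\ge1$, let $Q_q$ be the set of points of $Q$ that satisfy every inequality which is valid for $P$ and involves the variables of at most $q$ colors. Then $Q_1=Q$ and $Q_k=P$.

We also recall the hierarchy of Sherali and Adams [15]. Let $K\subseteq[0,1]^N$ be a polytope. Consider linear functionals $\Phi$ on the polynomial functions of degree at most $r+1$ on $\{0,1\}^N$ such that $\Phi(1)=1$ and

$$\Phi\Big(\ell(z)\prod_{i\in I}z_i\prod_{i\in J}(1-z_i)\Big)\ge0\tag{5}$$

for all disjoint $I,J$ with $|I|+|J|\le r$ and all affine functions $\ell$ that are nonnegative on $K$. The relaxation $\mathrm{SA}^r(K)$ consists of the points $(\Phi(z_1),\dots,\Phi(z_N))$. It is contained in $K$, and $\mathrm{SA}^0(K)=K$. We apply it to all node and edge variables, $z=(x,y)$.

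**Theorem 4.1** *For all integers $h\ge5$, $q\ge1$ and $r\ge0$, there is a totally colored path with unit weights and $k\le2h^4(q+r)(r+1)$ colors on which*

$$\max\{w(x):(x,y)\in\mathrm{SA}^r(Q_q)\}\ \ge\ \Big(2-\frac8h\Big)\mathrm{OPT}.$$

For $r=0$ these instances have $q\ge k/(2h^4)$. For $q=r$ they have $r\ge\sqrt k/(3h^2)$. This gives the two rates stated in the introduction.

We use the path $\Pi(L,R,m,M)$ with

$$m=h(r+1),\qquad M=h(q+r),\qquad R=hm,\qquad L=hM.$$

It has $LR+M\le2h^4(q+r)(r+1)$ colors. Put $\theta=h/(h+1)$, so that $\theta+\theta/h=1$. In the next two proofs, $v$ ranges over the nodes of the local segments and $j$ over the global colors.

**Lemma 4.2** *If $0\le a_v\le\theta/m$ and $0\le b_j\le\theta/M$, then $z=\sum_va_ve^v+\sum_jb_j\chi^j$ lies in $Q_q$.*

*Proof* The left-hand side of (1) is at most $\theta+\theta/m\le1$. Every other constraint of $Q_q$ is valid for $P$ and involves a set $F$ of at most $q$ colors. So it suffices to show that $z^F\in P$, where $z^F$ is obtained from $z$ by setting the variables of all colors outside $F$ to zero.

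Let each local color in $F$ choose at most one of its $m$ nodes, taking $v$ with probability $a_v/\theta$. The result is a good coloring, and the local part of $z^F$ is $\theta$ times its mean. The global part of $z^F$ is a combination of points $\chi^j$ with total coefficient at most $q\theta/M\le\theta/h=1-\theta$. Since $0\in P$, we obtain $z^F\in P$. □

*Proof of Theorem 4.1* Put $\alpha=\theta^2/m$ and $\beta=\theta^2/M$. Let $\xi$ be the random binary point of $P$ in which each local color independently chooses at most one of its nodes, each with probability $\alpha$, and no global color is used. Define

$$\Phi(G)=\mathbb E\,G(\xi)+\beta\sum_j\big(G(\chi^j)-G(0)\big).$$

Clearly $\Phi(1)=1$. We verify (5) for $K=Q_q$.

If $I\ne\emptyset$, the function in (5) vanishes at $0$ and is nonnegative at all binary points of $P$. So (5) holds.

If $I=\emptyset$, let $H=\prod_{i\in J}(1-z_i)$. Then

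$$\Phi(H)=1-\Pr[H(\xi)=0]-\beta\,|\{j:H(\chi^j)=0\}|.$$

A variable of a local color equals 1 in $\xi$ with probability at most $\alpha$, and is zero in every $\chi^j$. A variable of a global color is zero in $\xi$, and equals 1 in exactly one $\chi^j$. Therefore

$$\Phi(H)\ge1-r\max\{\alpha,\beta\}\ge1-\theta/h=\theta.$$

The vector with coordinates $\Phi(Hz_i)$ is

$$\mathbb E[H(\xi)\,\xi]+\beta\sum_jH(\chi^j)\,\chi^j.$$

This is a nonnegative combination of the $e^v$ with coefficients at most $\alpha$ and of the $\chi^j$ with coefficients at most $\beta$. By Lemma 4.2, dividing it by $\Phi(H)$ gives a point $z'\in Q_q$. Hence $\Phi(\ell H)=\Phi(H)\,\ell(z')\ge0$, which is (5).

It follows that $\alpha\sum_ve^v+\beta\sum_j\chi^j\in\mathrm{SA}^r(Q_q)$. The value of this point is $(\alpha m+\beta M)LR=2\theta^2LR$. Lemma 3.1 gives $\mathrm{OPT}\le(1+2/h)LR$. The ratio is therefore at least

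$$\frac{2}{(1+1/h)^2(1+2/h)}\ge2-\frac8h.\qquad\square$$

*Remark 4.3* For $Q$ itself, the lower bounds 2 and 4/3 also hold with unit weights on trees of maximum degree three in which only the leaves are colored. Start from a totally colored path with unit weights. Replace each node by $N$ consecutive copies, and move the color of each copy to a new pendant leaf. This multiplies $W$ by $N$, and LP by at least $N$.

The new optimum is at most $N\cdot\mathrm{OPT}+k$. Indeed, a class that avoids the spine has at most one node. Every other retained leaf has the color of its neighbor on the spine, and for each $i$ the $i$-th copies carry a good coloring of the original path. Now let $N\to\infty$.

## 5 Matching upper bounds for the recoloring distance

In this section we show that the constant 4/3 of Theorem 3.2 is best possible in two settings.

### 5.1 Each color appears at most twice

**Theorem 5.1** *Let $T$ be a weighted tree in which each color appears at most twice, and let $(x,y)\in Q$. There is a good coloring that fails to retain weight at most $\frac43(W-w(x))$. For rational $x$ it can be found in polynomial time.*

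Call a color *paired* if it appears twice. We will select, at random, paired colors whose two nodes are joined by disjoint paths. Every other color keeps one node if it can. The danger is that the selected paths cover both nodes of such a color. This may be done by a single path, which we control through the selection probabilities (Lemma 5.2). It may also be done by two different paths, which we control through their correlation (Lemma 5.3).

Write $[u]^+=\max\{u,0\}$. For a colored node $v$, put $d_v=1-x_{v,C(v)}$, so that $W-w(x)=\sum_vw(v)d_v$. For a paired color $t$, name its nodes $a_t,b_t$ so that $d_{a_t}\le d_{b_t}$. Let $T_t$ be the path between them, and put

$$D_t=d_{a_t}+d_{b_t},\qquad\lambda_t=[1-D_t]^+.$$

For a colored node $v$, let $B_v$ be the set of paired colors $s\ne C(v)$ with $v\in T_s$. For a set $U$ of paired colors we write $\lambda(U)=\sum_{t\in U}\lambda_t$, and similarly for other vectors.

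We have $x_{vt}\ge\lambda_t$ for all $v\in T_t$. This follows from (4) at interior nodes and from $x\le1$ at the ends. Hence (1) gives

$$\sum_{t:\,v\in T_t}\lambda_t\le1\quad\text{for all }v,\qquad\quad\lambda(B_v)\le d_v\quad\text{for colored }v.\tag{6}$$

Let $A_t=B_{a_t}\cap B_{b_t}$. This is the set of paired colors whose paths strictly contain $T_t$. Call a set $U$ of paired colors *closed* if $A_t\subseteq U$ for all $t\in U$.

Every $B_v$ is closed. To see this, let $s\in B_v$ and $s'\in A_s$. Then $v$ is an interior node of $T_s$, and hence of $T_{s'}$. So $C(v)\ne s'$ and $s'\in B_v$. It follows that every $A_t$ is closed as well.

We define the selection probabilities recursively, longer paths first, by

$$p_t=\Big[1+p(A_t)-\tfrac43D_t\Big]^+.\tag{7}$$

To bound them we use the nondecreasing function $f(u)=[(4u-1)/3]^+$. It satisfies

$$\Big[1+f(D/2)-\tfrac43D\Big]^+\le[1-D]^+\qquad\text{for all }D\ge0.\tag{8}$$

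Indeed, if $D\le1$ then $f(D/2)\le D/3$. If $D\ge1$, the expression inside the left bracket equals $\frac23(1-D)\le0$.

**Lemma 5.2** *Every closed set $U$ satisfies $p(U)\le f(\lambda(U))$. In particular, $p(B_v)\le f(d_v)\le d_v$ for every colored node $v$.*

*Proof* We use induction on $|U|$, the empty set being trivial. Choose $t\in U$ with $T_t$ shortest. Then $U'=U\setminus\{t\}$ is closed and contains $A_t$.

If $p(U')=0$, then $p(A_t)=0$, and

$$p(U)=\big[1-\tfrac43D_t\big]^+=f(\lambda_t)\le f(\lambda(U)).$$

Suppose that $p(U')>0$. By induction $f(\lambda(U'))\ge p(U')>0$, so $f(\lambda(U))=f(\lambda(U'))+\frac43\lambda_t$. By (6) we have $\lambda(A_t)\le d_{a_t}\le D_t/2$, so induction also gives $p(A_t)\le f(D_t/2)$. Now (7) and (8) yield $p_t\le\lambda_t$. Hence $p(U)\le f(\lambda(U'))+\lambda_t\le f(\lambda(U))$.

The last statement follows from (6) and from $f(u)\le u$ on $[0,1]$. □

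Given a set of selected paired colors, call a colored node $v$ *covered* if some color in $B_v$ is selected.

**Lemma 5.3** *There is a random selection of paired colors with pairwise disjoint paths such that*

$$\Pr[v\text{ is covered}]\le d_v\tag{9}$$

*for every colored node $v$, and*

$$\Pr[t\text{ is not selected}]+\Pr[a_t\text{ and }b_t\text{ are both covered}]\le\tfrac43D_t\tag{10}$$

*for every paired color $t$. It has at most $2k+1$ outcomes.*

*Proof* Put

$$\rho_t=\Big[1+p(B_{a_t})-\tfrac43D_t\Big]^+,\qquad g_t=\rho_t-p_t.$$

Lemma 5.2 gives $p(B_{a_t})\le f(D_t/2)$, so $\rho_t\le\lambda_t$ by (8). The map $u\mapsto[u]^+$ is nondecreasing and 1-Lipschitz. Comparison with (7) therefore gives

$$0\le g_t\le p(B_{a_t})-p(A_t)=p(B_{a_t}\setminus B_{b_t}).\tag{11}$$

Thus color $t$ has spare capacity at least $g_t$ along $T_t$. We use it to lengthen some paths through $a_t$, so that they exclude all paths through $b_t$.

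Lay out disjoint half-open intervals $I_s$ of length $p_s$ on the real line, one for each paired color $s$. For each paired color $t$, let $G_t$ be the leftmost part of measure $g_t$ of

$$\bigcup\{I_s:s\in B_{a_t}\setminus B_{b_t}\}.$$

This is possible by (11). The sets $G_t$ may overlap. Each of them splits at most one interval, so the intervals break into at most $2k$ *fragments*, each contained in or disjoint from every $G_t$. Give a fragment $F\subseteq I_s$ its length as weight, and associate with it the set

$$S_F=T_s\cup\bigcup_{t:\,F\subseteq G_t}T_t.$$

This is a subtree, because each path $T_t$ in the union meets $T_s$ at $a_t$. The load of a node $v$ is at most

$$\sum_{t:\,v\in T_t}(p_t+g_t)=\sum_{t:\,v\in T_t}\rho_t\le1,$$

by $\rho_t\le\lambda_t$ and (6). Apply Lemma 2.1(a) to these subtrees, and select $s$ if a fragment of $I_s$ is chosen.

The selected paths are pairwise disjoint. The subtrees of the fragments of $I_s$ all contain $T_s$, so they exclude one another, and $s$ is selected with probability $p_s$. Likewise, $v$ is covered with probability $p(B_v)$. Lemma 5.2 now gives (9).

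The subtrees of the fragments in $G_t$ all contain $T_t$. So with probability exactly $g_t$ one of them is chosen, say $F\subseteq I_s$. In this event $a_t$ is covered, since $s\in B_{a_t}$. The node $b_t$ is not covered, since $s\notin B_{b_t}$ and all other chosen subtrees avoid $S_F\supseteq T_t$. Hence both nodes are covered with probability at most $p(B_{a_t})-g_t$. The left-hand side of (10) is therefore at most

$$1-p_t+p(B_{a_t})-g_t=1+p(B_{a_t})-\rho_t\le\tfrac43D_t.\qquad\square$$

*Proof of Theorem 5.1* Draw a selection from Lemma 5.3. Each selected color $t$ receives $T_t$. Every other color receives its heaviest uncovered node, if it has one. This is a good coloring.

A color that appears only on a node $v$ loses expected weight at most $w(v)d_v$, by (9). Consider a paired color $t$ with nodes $u,v$, where $w(u)\ge w(v)$. If $t$ is selected, it loses nothing, and neither node is covered. Otherwise it loses $w(v)$ if $u$ is uncovered, $w(u)$ if only $u$ is covered, and $w(u)+w(v)$ if both are covered. In all cases its loss equals

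$$(w(u)-w(v))\,\mathbf 1[u\text{ covered}]+w(v)\big(\mathbf 1[t\text{ not selected}]+\mathbf 1[u,v\text{ both covered}]\big).$$

By (9) and (10), the expected loss is at most

$$(w(u)-w(v))\,d_u+\tfrac43w(v)(d_u+d_v)\le\tfrac43\big(w(u)d_u+w(v)d_v\big).$$

Summing over the colors bounds the expected loss by $\frac43(W-w(x))$.

If $x$ has common denominator $\Delta$, the numbers $p_t$ and $g_t$ lie in $[0,1]$ and are multiples of $1/(3\Delta)$. So the at most $2k+1$ outcomes can be listed in polynomial time, and we return the best one. □

**Corollary 5.4** *On weighted trees in which each color appears at most twice, the integrality gap is exactly 4/3 for the distance and exactly 5/4 for the retained weight. The same holds for such weighted paths.*

*Proof* The lower bounds are Theorem 3.2(b). Theorem 5.1 gives $W-\mathrm{OPT}\le\frac43(W-\mathrm{LP})$, that is, $4\,\mathrm{LP}\le W+3\,\mathrm{OPT}$. Retaining a heaviest node of each color shows that $W\le2\,\mathrm{OPT}$. Hence $4\,\mathrm{LP}\le5\,\mathrm{OPT}$. □

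### 5.2 Half-integral points

The points used in Theorem 3.2 are half-integral, as is the fractional extreme point given in [6]. No such point can prove a gap above 4/3, however often the colors appear.

**Theorem 5.5** *On any weighted tree, if $(x,y)\in Q$ and all entries of $x$ lie in $\{0,\frac12,1\}$, then $W-\mathrm{OPT}\le\frac43(W-w(x))$.*

*Proof* Call the components of $\{v:x_{vt}\ge\frac12\}$ the *pieces* of color $t$, and the components of $\{v:x_{vt}=1\}$ its *cores*. By (3), inequality (2) remains true when $y_{uvt}$ is replaced by $\min\{x_{ut},x_{vt}\}$. Its left-hand side is then half the total number of pieces and cores of $t$. So a color has either at most two pieces and no core, or one piece and one core. By (1), a node lies in at most two pieces, and a core meets no piece of another color.

Order the pieces as in Lemma 2.1. Each piece meets at most one earlier piece and shares its color with at most one other piece. We can therefore label the pieces greedily with $1,2,3$ so that pieces that meet, or have the same color, get different labels.

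For $i=1,2,3$, give each color its piece with label $i$ if there is one, and otherwise its core if there is one. These three colorings are good. A colored node $v$ is retained by all three if $x_{v,C(v)}=1$, and by one of them if $x_{v,C(v)}=\frac12$. Their average loss is thus at most $\frac43(W-w(x))$. □

## 6 Concluding remarks

The extended formulation of [6] is exact for one color, yet on paths it can overestimate the retained weight by a factor arbitrarily close to 2. Neither inequalities on $o(k)$ colors nor $o(\sqrt k)$ Sherali–Adams rounds lower this factor. For the distance, its gap is at least 4/3, with equality on weighted trees in which each color appears at most twice.

Our examples also suggest which cuts to add. For a path $S$ in $T$ with distinct ends $a,b$, put $N_t(S)=\sum_{v\in S}x_{vt}-\sum_{e\subseteq S}y_{et}$. In a good coloring, $N_t(S)$ is 1 if color $t$ meets $S$ and 0 otherwise. For a set $F$ of colors and $t\notin F$, the inequality

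$$N_t(S)+\sum_{j\in F}\big(x_{aj}+x_{bj}-N_j(S)\big)\le1$$

is valid for $P$, since a term of the sum is positive only when color $j$ fills $S$. Take $S$ to be a local segment, $t$ one of its colors, and $F$ the set of all global colors. The inequality then cuts off the points used in Theorems 3.2(a) and 4.1. We do not know the gap of $Q$ after these inequalities are added.

Finally, we conjecture that the gap for the distance is 4/3 on all trees. By Theorems 5.1 and 5.5, a counterexample must have a color that appears at least three times, and none of its optimal LP solutions can be half-integral.

## References

1. Bar-Noy, A., Guha, S., Naor, J., Schieber, B.: Approximating the throughput of multiple machines in real-time scheduling. SIAM J. Comput. **31**, 331–352 (2001)
2. Bar-Yehuda, R., Feldman, I., Rawitz, D.: Improved approximation algorithm for convex recoloring of trees. Theory Comput. Syst. **43**, 3–18 (2008)
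3. Bar-Yehuda, R., Kutiel, G., Rawitz, D.: 1.5-approximation algorithm for the 2-convex recoloring problem. Discret. Appl. Math. **246**, 2–11 (2018)
4. Campêlo, M., Freire, A.S., Lima, K.R., Moura, P.F.S., Wakabayashi, Y.: The convex recoloring problem: polyhedra, facets and computational experiments. Math. Program. **156**, 303–330 (2016)
5. Campêlo, M., Moura, P.F.S., Soares, J.C.: Polyhedral study of the convex recoloring problem. arXiv:1911.11099 (2019)
6. Chopra, S., Filipecki, B., Lee, K., Ryu, M., Shim, S., Van Vyve, M.: An extended formulation of the convex recoloring problem on a tree. Math. Program. **165**, 529–548 (2017)
7. Gavril, F.: The intersection graphs of subtrees in trees are exactly the chordal graphs. J. Comb. Theory Ser. B **16**, 47–56 (1974)
8. Kanj, I.A., Kratsch, D.: Convex recoloring revisited: complexity and exact algorithms. Lect. Notes Comput. Sci. **5609**, 388–397 (2009)
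9. Kelk, S., Stamoulis, G.: Integrality gaps for colorful matchings. arXiv:1801.07937 (2018)
10. Lima, K.R., Wakabayashi, Y.: Convex recoloring of paths. Discret. Appl. Math. **164**, 450–459 (2014)
11. Lin, B., Moura, P.F.S., Leus, R.: Convex recoloring of general graphs: formulations, polyhedra, and computational experiments. arXiv:2606.30298 (2026)
12. Moran, S., Snir, S.: Efficient approximation of convex recolorings. J. Comput. Syst. Sci. **73**, 1078–1089 (2007)
13. Moran, S., Snir, S.: Convex recolorings of strings and trees: definitions, hardness results and algorithms. J. Comput. Syst. Sci. **74**, 850–869 (2008)
14. Moura, P.F.S., Yaman, H., Leus, R.: On the connected (sub)partition polytope. arXiv:2401.01716 (2024)
15. Sherali, H.D., Adams, W.P.: A hierarchy of relaxations between the continuous and convex hull representations for zero-one programming problems. SIAM J. Discret. Math. **3**, 411–430 (1990)
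16. Spieksma, F.C.R.: On the approximability of an interval scheduling problem. J. Sched. **2**, 215–227 (1999)
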